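# Markov Decision Processes With Delays and a Nonsingular Action: Smallest Reductions and the Complexity of Exact Planning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Markov decision process (MDP) with delay $d$ is usually solved by adding the last $d$ actions to its state. We determine when the resulting exponential growth can be avoided, for every finite family of transition matrices (a plant) in which at least one matrix is nonsingular. First, we identify the smallest exact state aggregation that serves all cost functions, even if costs may be collected asynchronously. Its size is $\Theta(d^\kappa\lambda^d)$, with $\kappa$ and $\lambda$ computable for rational plants. Second, we classify exact discounted planning for a fixed number, at least three, of independent copies of a fixed rational plant, run by a deterministic finite supervisor with the delay given in unary. The problem is in P if $\lambda=1$. Otherwise it is PSPACE-complete or EXPTIME-complete, according to a condition on the transition graph. If all matrices are nonsingular, then $\lambda=1$ exactly when the actions are symmetries of the noise. The reduction and the algorithm extend to observed, exogenous Markov delays. So does hardness, if the delay can remain constant and the supervisor sees it.**

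***Index Terms*—Asynchronous cost collection, computational complexity, delays, Markov decision processes (MDPs), state aggregation.**

## I. Introduction

Brooks and Leondes [1] studied Markov decision processes (MDPs) whose state is reported late. An MDP has a finite set $S$ of $n$ states, a finite set $A$ of at least two actions, a stochastic matrix $P_a$ for each action $a$, and a cost function $g:S\times A\to\mathbb R$. We call the family of matrices the *plant*. The decision maker minimizes the expected total cost over an infinite horizon, discounted by a factor $\gamma\in(0,1)$.

For example, a machine is either working or failed, and its condition is learned from a laboratory test that takes $d$ days. The operator may be able to replace the machine, to choose between two speeds with different failure rates, or to do both. Without delay, there is little to separate these three problems. We will see that, with delay, the corresponding planning problems for a few machines are in P, PSPACE-complete, and EXPTIME-complete, respectively.

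Katsikopoulos and Engelbrecht [2], building on Altman and Nain [3] and Bertsekas [4], showed that constant observation and action delays matter only through their sum $d$, provided that costs are not seen before states. The problem is then an ordinary MDP on $S\times A^d$. They simplified its cost function by collecting costs asynchronously, and they introduced random delays. They regarded the state space itself as admitting no simplification.

For some plants it does. A prediction of the state replaces the list of pending actions in inventory models with backlogging (Karlin and Scarf [5]), in linear systems (Artstein [6]), and in deterministic MDPs (Walsh *et al.* [7]). Lee, Kim, and Han [8] merge augmented states that have the same belief about the current state, which they show is exact for deterministic plants. In general, the belief alone is not enough (Liotet [9]). On the negative side, Walsh *et al.* [7] showed that exponentially many states can be needed and that planning is NP-hard; see also Lee and Jamieson [10]. Derman, Dalal, and Mannor [11] gave an exponential lower bound for policy iteration, and Fränzle *et al.* [12] obtained completeness results for qualitative games with delays.

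These results concern either special plants or the worst plant. They leave two questions about a *given* plant. First, how small can an equivalent MDP without delays be? Second, when that MDP is necessarily large, can planning be done efficiently by some other method?

We answer both questions, the second for systems made of several copies of the plant, under the following assumption. It is in force throughout.

*Assumption 1:* Some action $a_0$ has a nonsingular matrix $Q=P_{a_0}$.

This holds, for instance, if some action leaves every state unchanged with probability above $1/2$, or is obtained by sampling a continuous-time chain. The other actions are arbitrary, and no recurrence condition is needed.

Several of our tools are known. Our reduced states are temporal lotteries in the sense of Kreps and Porteus [13], and their equality is a form of bisimulation [14]. Counting equivalence classes through least representatives is standard for automatic structures [15]. The hardness proof uses the quadratic scoring rule [16] to elicit beliefs about future beliefs, a task studied by Chambers and Lambert [17]. The main new step shows that *every* plant with exponential growth can store bits in its pending actions and have them read back with bounded memory. Asynchronous cost collection then makes truthful reading exactly free.

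Section II treats constant delays. It gives the smallest reduction (Result 1), an algebraic criterion for plants whose matrices are all nonsingular (Result 2), and the classification of planning (Result 3). Section III treats random delays (Result 4), and Section IV is a summary.

## II. Constant Delays

By [2], we may regard the whole delay $d$ as an observation delay. As there, no cost is seen before the state on which it depends. The augmented state is $I=(s,w)$, where $s$ is the last observed state and the word $w\in A^d$ lists the actions taken since. If action $a$ is selected, write $wa=a'w'$ with $a'\in A$. The next augmented state is $(s',w')$ with probability $P_{a'}(s,s')$.

Let $P_w$ be the product of the matrices along $w$, and let $e_s$ be a unit row vector. The belief about the current state is $\beta(I)=e_sP_w$. The expected cost of action $a$ is $\sum_y\beta(I)(y)g(y,a)$, and $V_g^\pi(I)$ denotes the total cost of a possibly history-dependent policy $\pi$.

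A *reduction* is a map $\phi$ from $S\times A^d$ onto the states of another MDP with action set $A$, with two properties.

1. Under each action, the law of $\phi$ at the next augmented state is the transition law of the other MDP from $\phi(I)$.
2. For each $g$ there are a cost function $\bar g$ for the other MDP, a function $h$, and a constant $\alpha>0$ such that its total costs satisfy $\bar V_{\bar g}^\pi(\phi(I))=h(I)+\alpha V_g^\pi(I)$, for all $I$ and all its policies $\pi$.

Property 2 is the relation by which asynchronous cost collection is justified in [2]. Since $h$ may depend on all of $I$, costs may be moved freely between stages.

### A. The Smallest Reduction

A *nested law* of depth $0$ over a set $Y$ is an element of $Y$. One of depth $j+1$ is a finitely supported distribution on those of depth $j$. Its *leaves* are the elements of $Y$ that occur in it with positive probability. For a map $f$ on $Y$, the map $f_*$ replaces each leaf $y$ by $f(y)$ and adds the probabilities of objects that become equal.

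With $\delta$ denoting a point mass, define the *nested prediction* by

$$\nu(s,\emptyset)=s,\qquad \nu(s,aw)=\sum_{s'}P_a(s,s')\,\delta_{\nu(s',w)}. \tag{1}$$

It records the belief together with the way in which the outstanding observations will revise it. Its leaves form the support of $e_sP_w$, and averaging over its levels gives $e_sP_w$. Induction on the length of $w$ gives

$$\nu(s,wz)=\nu(\cdot,z)_*\,\nu(s,w). \tag{2}$$

Let $N(d)$ be the number of values taken by $\nu$ on $S\times A^d$.

*Lemma 1:* The map $\nu$ is a reduction, and for each $g$ some optimal policy depends on $I$ only through $\nu(I)$. For every reduction $\phi$, the value $\phi(I)$ determines $\nu(I)$.

*Proof:* By (2), $\nu(s,wa)$ is a function of $\nu(s,w)$ and $a$. By (1), it is the law of the next nested prediction. This is property 1. Since $\nu$ determines $\beta$, it determines the expected cost of each action, so property 2 holds with $h=0$ and $\alpha=1$. Value iteration started from zero produces only functions of $\nu$, which proves the claim about optimal policies.

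Now let $\phi$ be any reduction. Fix a state $y$ and an action $a\ne a_0$, and let $g$ be the indicator of $(y,a)$. The action sequences $aa_0a_0\cdots$ and $a_0a_0\cdots$ have total costs $\beta(I)(y)$ and $0$. Subtracting the two instances of property 2 shows that $\phi(I)$ determines $\beta(I)$.

We show by induction on $j=0,\ldots,d$ that there is a map $H_j$ with

$$H_j\big(\phi(s,wa_0^{d-j})\big)=\nu(s,w),\qquad w\in A^j.$$

For $j=0$, the belief $e_sQ^d$ determines $s$. For the inductive step, select $a_0$ at $(s,awa_0^{d-j-1})$. The value of $H_j\circ\phi$ at the next augmented state has law $\nu(s,aw)$. By property 1, this law depends only on the present value of $\phi$. The case $j=d$ completes the proof. ■

Next, we count nested predictions. Call a pair of words $u,v$ of equal length *free on* $R\subseteq S$ if $P_u$ and $P_v$ do not lead out of $R$ and, for every $j$, the $2^j$ concatenations $z\in\{u,v\}^j$ give distinct maps $\nu(\cdot,z)$ on $R$.

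*Lemma 2:* The sequence $N(d)$ satisfies a linear recurrence, and $N(d)=\Theta(d^\kappa\lambda^d)$ for an integer $\kappa\ge0$ and an algebraic number $\lambda\ge1$. If $\lambda>1$, some pair of words is free on $S$.

*Proof:* For words $w,w'$ of equal length, take two disjoint copies of $S$. Label the first by $\nu(\cdot,w)$ and the second by $\nu(\cdot,w')$, and partition their union by equality of labels. By (1), two elements have equal labels for $(aw,a'w')$ exactly when their transition rows give equal mass to each block of the partition for $(w,w')$. Here the rows are those of $P_a$ in the first copy and $P_{a'}$ in the second.

There are finitely many partitions. Thus a finite automaton, reading the strings $sw$ and $s'w'$ together from right to left, decides whether $\nu(s,w)=\nu(s',w')$. A finite automaton can also compare strings lexicographically. Regular languages are closed under reversal, intersection, projection, and complement. Hence the strings that are least in their classes form a regular language, and $N(d)$ counts its strings of length $d+1$.

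Take a deterministic automaton for this language, and delete the states that lie on no accepting path. Its adjacency matrix gives the recurrence. Let $\lambda$ be the spectral radius of that matrix. Let $\kappa+1$ be the largest number of strong components of radius $\lambda$ met by one path. Split each path according to the time it spends in each component. The Perron–Frobenius theorem then gives $N(d)=O(d^\kappa\lambda^d)$, with a matching lower bound along an arithmetic progression.

Since $\nu(\cdot,a_0)$ is injective, (2) shows that appending $a_0$ keeps distinct nested predictions distinct. So $N$ is nondecreasing, and the lower bound holds for all large $d$.

If $\lambda>1$, some automaton state lies on two closed walks $y,y'$ with different first letters. Put $u=yy'$ and $v=y'y$. For a suitable fixed prefix and suffix, all strings with a middle part in $\{u,v\}^j$ are accepted, so they have distinct nested predictions. By (2), the middle parts give distinct maps $\nu(\cdot,z)$. ■

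For rational plants, the automaton can be constructed. The partition recursion also tests equality of two nested predictions in polynomial time. The reduced MDP can therefore be explored from its initial state, keeping one representative $(s,w)$ of each state found. We have proved the following.

*Result 1:* Under Assumption 1, the smallest reduction for delay $d$ has $N(d)=\Theta(d^\kappa\lambda^d)$ states. For rational plants, $\kappa$ and $\lambda$ are computable. The part of the reduction reachable from a given state can then be built in time polynomial in $N(d)$, $d$, and the size of the plant.

Note that, if the $n|A|$ rows of the matrices are all distinct, induction in (1) gives $N(d)=n|A|^d$. For such plants, the view taken in [2] is correct. At the other extreme, suppose that every action other than $a_0$ is a replacement, that is, has identical rows. Then only the last replacement and its time matter, and $N(d)\le n+(|A|-1)d$.

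Every polynomial degree occurs. Let the state be a bit together with a counter in $\{0,\ldots,\kappa\}$, and let $a_0$ do nothing. While the counter is below $\kappa$, a second action increments it and flips the bit with probability $1/3$; afterward, it does nothing. The nested prediction records the times of up to $\kappa$ increments, so $N(d)=\Theta(d^\kappa)$, although the number of beliefs is bounded.

Note also that Assumption 1 cannot be dropped. Take two actions whose $3\times3$ matrices have entries $1/3\pm x_iy_j/100$, with $x=(1,2,-3)$ and $y=(-5,4,1)$. All six rows are distinct, but every product of two matrices has uniform rows. For $d\ge2$, a reduction with one state exists.

### B. Nonsingular Plants

Call a plant *symmetric* if there is a group $G$ of permutation matrices such that $QGQ^{-1}=G$ and $P_a\in GQ$ for all $a$. Each action then permutes the states before a common noise is applied, and these permutations can be moved past the noise. This is a finite analogue of the linear systems in [6].

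Put $T_{j,a}=Q^jP_aQ^{-j-1}$ and $J=\lfloor\log_2n!\rfloor+1$. In a symmetric plant, all $T_{j,a}$ are permutation matrices.

Conversely, suppose that they are permutation matrices for $j\le J$. Let $G_j$ be the group generated by the $T_{i,a}$ with $i\le j$. A strict inclusion of finite groups at least doubles the order, so $G_j=G_{j+1}$ for some $j<J$. Since $QT_{i,a}Q^{-1}=T_{i+1,a}$, the plant is symmetric with $G=G_j$.

In that case, $T_w=P_wQ^{-|w|}=T_{0,w_1}T_{1,w_2}\cdots$ belongs to $G$. Define $\sigma_w$ by $e_sT_w=e_{\sigma_w(s)}$. The identity $P_aT_w=T_{aw}Q$ and induction in (1) give

$$\nu(s,w)=\nu\big(\sigma_w(s),a_0^{|w|}\big).$$

Thus $N(d)=n$.

Now suppose that all $P_a$ are nonsingular and that some $T_{j,a}$ with $j\le J$ is not a permutation matrix. Put $u=a_0^ja$ and $v=a_0^{j+1}$, and let $\Sigma(z)=\{\nu(s,z):s\in S\}$. No matrix has a zero column, so $\Sigma(z)$ is the union of the supports of the members of $\Sigma(a'z)$, for any $a'$. Hence $\Sigma(z)$ determines $\Sigma$ at every suffix of $z$.

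If two distinct words in $\{u,v\}^m$ had the same $\Sigma$, cutting them at their last differing block would give $\Sigma(uy)=\Sigma(vy)$ for some word $y$. The nonsingular matrices $P_uP_y$ and $P_vP_y$ would have the same set of rows. Then $P_uP_v^{-1}=T_{j,a}$ would be a permutation matrix, which it is not. Therefore $N(m(j+1))^n\ge2^m$, and we obtain the following.

*Result 2:* Let all matrices of the plant be nonsingular. The plant is symmetric if and only if $T_{j,a}$ is a permutation matrix for all $a$ and $0\le j\le J$. If it is symmetric, then $N(d)=n$ for every $d$. Otherwise, $N(d)\ge2^{\lfloor d/(J+1)\rfloor/n}$.

Note that this applies to a continuous-time chain sampled at a sufficiently short interval. There $P_aQ^{-1}$ is close to the identity, so growth is exponential unless all actions have the same transition rates.

### C. Planning

A large state space need not make a problem hard, since an algorithm need not list the states. We now show that it does so once the plant is used as a component of a larger system.

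Fix a rational plant, a rational $\gamma\in(0,1)$, and an integer $K\ge3$. The system consists of $K$ *units*, which are independent copies of the plant, and a deterministic *supervisor*. The supervisor can describe, for example, a schedule, a budget, or switching costs. An instance of the *planning problem* specifies:

- the delay $d$, in unary;
- a finite set $M$ of supervisor modes and a finite set of decisions;
- a table giving, for each mode and decision, the next mode and an action for each unit;
- a table of rational costs, indexed by the mode, the $K$ current unit states, and the decision;
- the initial mode, the initial augmented states of the units, and a rational threshold.

Unit states are observed with delay $d$. The mode is known from past decisions. The question is whether the optimal total cost is at most the threshold.

Draw an arc from $s$ to $s'$ whenever $P_a(s,s')>0$ for some $a$. Call the plant *branching* if some row $P_a(s,\cdot)$ gives positive probability to two states in the strong component of $s$.

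To prove hardness, we will have the supervisor write a string of bits into the pending actions of a unit and then forget it. The decision maker will be induced to report the string back. Reporting a whole nested prediction would require exponentially many decisions. The next lemma shows that reports of bounded size suffice.

*Lemma 3:* Let $\lambda>1$. There are words $u_0,u_1$ of a common length $\ell$, a state $s^*$, maps $f_0,f_1$ from $S$ to a finite set, and maps $\Gamma,\chi$ with the following properties. For $s\in S$ and bits $b,b'$, put

$$F(s,b,b')=(f_{b'})_*\,\nu(s,u_b).$$

Then, with $\bot$ a failure symbol:

1. $\Gamma(F(s,b,b'))=f_b(s)$;
2. $\chi(F(s,b,b'))\in\{b',\bot\}$, and the value is $b'$ when $s=s^*$;
3. $P_{u_b}(s^*,s^*)>0$.

*Proof:* By Lemma 2, we may choose a set $R$ of least cardinality on which some pair $u,v$ is free. To *refine* the pair is to replace it by two distinct words from some $\{u,v\}^j$. This preserves freeness on $R$. We refine in three steps and then define the maps.

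*Step 1.* Regard a partition of $S$ as the map sending a state to its block. The *type* of a word $z$ consists of the zero pattern of $P_z$ and the operation that sends each partition $\psi$ to the partition by equality of $\psi_*\nu(\cdot,z)$. By (2), the type of a concatenation is determined by the types of its factors. The types thus form a finite semigroup.

For large $j$, two words in $\{u,v\}^j$ have the same type, and some power of this type is idempotent. Refining to the corresponding powers of the two words, we may assume that $u$ and $v$ have the same idempotent type. Further refinements keep this type.

Let $E(s)$ be the common support of $e_sP_u$ and $e_sP_v$, and extend $E$ to sets by taking unions. Let $\psi$ be the partition by equality of $\nu(\cdot,u)$. Idempotence gives $E(E(s))=E(s)$. It also gives, for every nonempty concatenation $z$ of $u$ and $v$,

$$\psi_*\nu(s,z)=\psi_*\nu(s',z)\iff\psi(s)=\psi(s'). \tag{3}$$

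*Step 2.* Call $Y$ *closed* if $E(Y)\subseteq Y$. By the choice of $R$, the pair is not free on any closed proper subset $Y$ of $R$. Some refinement therefore has $\nu(\cdot,u)=\nu(\cdot,v)$ on $Y$. By (2) and closedness, this equality survives further refinements. Treating each such $Y$ in turn, we obtain the equality on their union $D$. Freeness on $R$ implies $D\ne R$.

Choose $s^*\in R\setminus D$. The set $\{s^*\}\cup E(s^*)$ is closed, so it equals $R$, and hence $E(R)=E(s^*)$. If the closed set $E(s^*)$ were a proper subset of $R$, it would lie in $D$. Then (2) would give $\nu(\cdot,uu)=\nu(\cdot,uv)$ on $R$, contradicting freeness. Thus $E(s^*)=R$, which gives property 3.

*Step 3.* The map $\psi_*\nu(\cdot,z)$ determines $\nu(\cdot,zu)$. So the words $z\in\{u,v\}^j$ give $2^j$ distinct maps $\psi_*\nu(\cdot,z)$ on $R$. At most $n^n$ maps on $R$ have any given image. When $2^j>n^n$, we can therefore choose two of these words, $u_0$ and $u_1$, for which $\theta_b=\psi_*\nu(\cdot,u_b)$ satisfies

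$$\theta_0(R)\ne\theta_1(R),\qquad \theta_0=\theta_1\ \text{ on }D. \tag{4}$$

Moreover, $\theta_b(R)\ne\theta_b(D)$ for both $b$. Otherwise, by (3), every block of $\psi$ that meets $R$ would meet $D$. This would give $\theta_0(R)=\theta_0(D)=\theta_1(D)=\theta_1(R)$.

*Step 4.* Define $f_b(s)=\theta_b(s)$ if $E(s)\subseteq R$, and $f_b(s)=\bot$ otherwise. Since $E(s)$ is closed, there are three cases.

- If $E(s)\not\subseteq R$, idempotence gives a state $s'\in E(s)$ with $E(s')\not\subseteq R$. So $\bot$ is a leaf of $F(s,b,b')$.
- If $E(s)\subseteq D$, the leaves of $F(s,b,b')$ lie in $\theta_0(D)$.
- If $E(s)=R$, the set of leaves is $\theta_{b'}(R)$.

By Step 3, the set of leaves tells these cases apart, and in the third case it determines $b'$. Let $\chi$ return $b'$ in the third case and $\bot$ otherwise. This gives property 2.

Let $\Gamma$ return $\bot$ in the first case. In the other cases, let it replace each leaf $\theta_{b'}(s')$ by $\psi(s')$. This is well defined by (3), because $b'$ is immaterial in the second case, by (4), and known in the third. The outcome is $\psi_*\nu(s,u_b)=f_b(s)$, which gives property 1. ■

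We now construct costs that enforce these reports. Let $d=(L+1)\ell$. Suppose that, from stage $\tau$ on, a unit receives the actions

$$u_{x_0}u_{x_1}\cdots u_{x_L}\,a_0^d.$$

Here $x_1,\ldots,x_L$ are the stored bits, and $x_0=x_{L+1}=0$. The bits may depend on earlier decisions, but $x_{j+1}$ must be fixed when the block $u_{x_j}$ begins.

For $0\le i\le d$, let $z_i$ be the state of the unit at stage $\tau+i$. For $i=j\ell+q<d$, with $0\le q<\ell$, define the *true report*

$$\rho_i=(f_{x_{j+1}})_*\,\nu\big(z_i,u_{x_j}^{>q}\big),$$

where $u^{>q}$ is $u$ without its first $q$ letters. Put $\rho_d=z_d$. At the start of block $j$, the true report is $F(z_{j\ell},x_j,x_{j+1})$.

For $1\le i\le d$, let $\Gamma_i$ be $f_0$ if $i=d$, be $\Gamma$ at the other multiples of $\ell$, and be the identity otherwise. By (1) and property 1 of Lemma 3, $\rho_i$ is the law of $\Gamma_{i+1}(\rho_{i+1})$ when the bits are held fixed and the unit makes one transition from $z_i$.

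At stage $\tau+d+i$, when $z_i$ is observed, the decision maker chooses a report $r_i$ from the finite set of possible values of $\rho_i$. For $i<d$, this set depends only on $q$. Let the rational $\eta\in(0,1]$ be a lower bound on the squared Euclidean distance between distinct probability vectors in any one of these sets. Put $\omega_i=(3/\eta)^i$.

The *audit* consists of the following charges.

| Stage | Charge |
|---|---|
| $\tau+i$, for $0\le i<d$ | $-\omega_i\,(1-\lVert\rho_i\rVert^2)$ |
| $\tau+d+i+1$, for $0\le i<d$ | $\omega_i\,\lVert r_i-\delta_{\Gamma_{i+1}(r_{i+1})}\rVert^2$ |
| $\tau+2d$, with the unit currently in state $s$ | $\omega_d\,(1-Q^{-d}(s,r_d))$ |

A charge made at stage $t$ is also multiplied by $\gamma^{\tau-t}$, so all charges are discounted as if made at stage $\tau$. The first line is a rebate. It pays in advance, while the supervisor still holds the relevant bits, what a truthful report is expected to cost later.

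*Lemma 4:* Under every policy, the expected discounted cost of an audit is nonnegative. It is zero if and only if $r_i=\rho_i$ for all $i$, with probability one.

*Proof:* Let $p_i=\Pr(r_i\ne\rho_i)$. Fix $i<d$, and condition on the information and the decision at stage $\tau+d+i$. These determine the bits, $z_i$, $\rho_i$, and $r_i$, and they are independent of the noise in the transition to $z_{i+1}$. So $\Gamma_{i+1}(\rho_{i+1})$ has conditional law $\rho_i$. The conditional mean of $\lVert r_i-\delta_{\Gamma_{i+1}(\rho_{i+1})}\rVert^2$ is therefore

$$\lVert r_i-\rho_i\rVert^2+1-\lVert\rho_i\rVert^2.$$

Replacing $\rho_{i+1}$ by $r_{i+1}$ changes the squared distance by at most $2$, and only if $r_{i+1}\ne\rho_{i+1}$. Thus the first two charges with index $i$ have total mean at least $\omega_i(\eta p_i-2p_{i+1})$.

At stage $\tau+2d$, the belief about the unit is $e_{z_d}Q^d$. So the last charge has mean $\omega_dp_d$. Since $\eta\omega_i-2\omega_{i-1}=\omega_{i-1}$, the expected discounted cost is at least

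$$\gamma^\tau\Big(\eta p_0+\sum_{i=1}^{d}\omega_{i-1}p_i\Big).$$

If all $p_i$ vanish, the same computation shows that the cost is exactly zero. ■

We can now prove the main result.

*Result 3:* Fix a rational plant satisfying Assumption 1, a rational $\gamma\in(0,1)$, and $K\ge3$. The planning problem is

1. in P, if $\lambda=1$;
2. PSPACE-complete, if $\lambda>1$ and the plant is not branching;
3. EXPTIME-complete, if $\lambda>1$ and the plant is branching.

Which case holds is decidable from the plant.

*Proof:* Decidability follows from Result 1.

*Upper bounds.* Given the decision maker's information, the unobserved trajectories of the units are independent. The first part of the proof of Lemma 1 therefore gives an equivalent MDP whose state is the mode together with the $K$ nested predictions. It has at most $|M|N(d)^K$ states and can be solved by linear programming [18]. This takes polynomial time if $\lambda=1$, and exponential time in all cases.

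Suppose that the plant is not branching. Number its strong components so that the number decreases whenever a component is left. Define the *level* of a joint augmented state as the sum of the numbers of its $K$ observed states. There are at most $Kn$ levels. Under each decision, at most one successor has the same level, and all others have lower levels.

Given the optimal costs at lower levels, the optimal costs at one level are thus the largest solution of a system of Bellman inequalities with at most two variables each. Each cost is found by maximizing one variable. Lueker, Megiddo, and Ramachandran [19] showed that a rational linear program with at most two variables in each inequality and in the objective can be solved in space polylogarithmic in its size.

We compose this procedure a bounded number of times, recomputing intermediate digits as needed. All intermediate values are optimal costs, so their lengths are polynomial in the size of the augmented MDP. That size is exponential in the size of the instance. Hence the total space is polynomial.

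*The simulation.* Let $\lambda>1$, and first suppose that the plant is branching. Alternating polynomial space equals EXPTIME [20]. Fix a one-tape alternating machine for an EXPTIME-complete language that uses polynomial space and halts on all branches.

Each configuration has two successors, and halting configurations repeat. The successor is selected by a bit $b_\exists$ in existential configurations and by a bit $b_\forall$ in universal ones. Each cell of the successor is a fixed function of these two bits and three adjacent cells. Encode configurations cell by cell in $L$ bits, padded so that $n!$ divides $L+1$.

Put $d=(L+1)\ell$ and $T=d+\Delta$, where $\Delta$ is a sufficiently large constant multiple of $n!$. Round $j$ begins at stage $jT$. In it, the supervisor writes a configuration on unit 1 if $j$ is even and on unit 2 if $j$ is odd, with an audit starting at $\tau=jT$. These units receive $a_0$ whenever they are not being written, and both start from $(s^*,a_0^d)$. Each audit ends before its unit is written again, and the reporting periods of different rounds are disjoint.

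Round $0$ writes the initial configuration. The supervisor reads bit $i$ of round $j$ as $\chi(r_{(i-1)\ell})$, at stage $jT+d+(i-1)\ell$. It first needs bit $i$ of round $j+1$ exactly $\Delta$ stages later. It can therefore compute the next configuration from a sliding window of bounded length. If a reading is $\bot$, it uses $0$ and raises a permanent flag. Invalid cell codes are treated arbitrarily. The audits continue in all cases.

Unit 3 supplies the universal bits. Choose $s^\circ$ and $a^\circ$ with two distinct successors $y_0,y_1$ in the strong component of $s^\circ$. For each $b$, there is a cycle of length at most $n$ that begins with the step from $s^\circ$ to $y_b$ under $a^\circ$. This length divides $\Delta$. Repeating the cycle gives a word $v_b$ of length $\Delta-1$ that leads from $y_b$ to $s^\circ$ with positive probability.

The unit starts from $(s^\circ,a_0^d)$, and in each round it first receives $a^\circ a_0^d$. At stage $jT+d+1$, the decision maker names a state $r$ and is charged $1-Q^{-d}(s,r)$, where $s$ is the current state of the unit. The mean of this charge is the probability that $r$ differs from the state just observed. The supervisor sets $b_\forall=1$ if $r=y_1$ and $b_\forall=0$ otherwise, and it completes the round with $v_{b_\forall}$. At the same stage, the decision maker supplies $b_\exists$. The two bits are used to compute the configuration of round $j+1$.

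Finally, a cost of $1$ is charged whenever the supervisor writes a rejecting machine state while the flag is down. The threshold is $0$.

The supervisor needs a counter modulo $2T$ and a bounded amount of other memory, so it has $O(d)$ modes. Every cost has $O(d)$ bits. The instance is thus constructed in polynomial time.

*Correctness.* The costs of an instance are bounded, so the total cost may be regrouped into audits, charges on unit 3, and rejection charges. By Lemma 4, each group has nonnegative mean. A deterministic optimal policy exists. Hence the optimal cost is at most $0$ exactly when some deterministic policy, with probability one, makes only true reports and incurs no rejection charge.

Suppose that the machine accepts. Let the decision maker report truthfully and follow a winning existential strategy. By property 2 of Lemma 3, every bit read while the flag is down is correct. So no rejection charge occurs.

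Suppose that the machine rejects, and fix any truthful deterministic policy. Since $\det Q\ne0$, there is a permutation $\sigma$ with $Q(s,\sigma(s))>0$ for all $s$. So $Q^{n!}$ has a positive diagonal, and all stretches of $a_0$ inserted above have lengths divisible by $n!$.

Using this fact and property 3 of Lemma 3, we choose a trajectory stage by stage, with transitions of positive probability. Units 1 and 2 return to $s^*$ after every block and every idle stretch. Unit 3 begins each round at $s^\circ$, moves to a state $y_b$, is again at $y_b$ after $a_0^d$, and returns to $s^\circ$. Along such a trajectory, the flag stays down and the simulation is correct.

The configuration of round $j$ is determined by choices made before that round. If it is universal, choose $b$ in that round so that its successor is again losing for the existential player. A rejecting configuration is then written after finitely many stages. This initial segment has positive probability, so the policy has positive cost. This proves EXPTIME-hardness.

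If the plant is not branching, use the same construction with a deterministic polynomial-space machine and leave unit 3 idle. This proves PSPACE-hardness. ■

Note that, since P $\ne$ EXPTIME, case 3 rules out a polynomial algorithm unconditionally. Note also that two units suffice for PSPACE-hardness whenever $\lambda>1$.

We return to the machine of Section I, with rational failure probabilities in $(0,1)$. With one speed and replacement, $N(d)\le d+2$, which is case 1. With two speeds and no replacement, Result 2 gives $\lambda>1$, and both strong components are single states, which is case 2. Adding replacement keeps $\lambda>1$ and joins the components, which is case 3.

## III. Random Delays

We describe random delays by a *channel*, which is a finite Markov chain that is observed and evolves independently of the plant and the decisions. Each channel state $c$ has a queue length $d(c)$ and is either active or frozen. At an active stage, an action is selected and appended to the queue, its cost is induced, and the plant moves. At a frozen stage, none of this happens.

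The channel then moves to a state $c'$, where $d(c')$ is at most the present queue length. The oldest outstanding observations are delivered until the length is $d(c')$. Each cost is discounted according to the stage in which it is induced.

The *serial channel* of [2] is a special case. Its gaps between arrivals are independent copies of a bounded random variable $O$, and it freezes when the queue reaches a cap. Its state consists of the queue length, the time since the last arrival, and whether the process is frozen.

The augmented state is now $(c,s,w)$. By (2), appending an action changes $\nu(s,w)$ deterministically. By (1), delivering an observation replaces $\nu(s,w)$ with a sample from itself. Thus $(c,\nu(s,w))$ is a reduction and supports an optimal policy, as in Lemma 1.

Conversely, consider a reduction that retains $c$, and an active state $c$ that repeats with positive probability. The induction in Lemma 1 applies after conditioning each transition on the channel staying at $c$. So the reduction has at least $N(d(c))$ states with channel state $c$.

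For planning, let a rational channel, common to all units, be part of the instance, with queue lengths in unary. Let the supervisor and the costs depend on its state. The reduced MDP has at most $|M|\sum_cN(d(c))^K$ states, which gives the time bounds of Result 3.

For hardness, take a serial channel with $p=\Pr(O=0)>0$ and a cap above $d$. Start it just after an arrival, with queue length $d$. At each stage it stays in that state with probability $p$. Let all costs be zero from the first stage at which it leaves. By independence, what remains is the problem with constant delay $d$ and discount factor $\gamma p$, to which Result 3 applies. This proves our last result.

*Result 4:* Under Assumption 1, an MDP with a channel has a reduction with $\sum_cN(d(c))$ states. Any reduction that retains $c$ needs $N(d(c))$ states for each active $c$ that can repeat. For a fixed rational plant, rational $\gamma$, and $K\ge3$, planning with a supervisor that sees the channel is in P if $\lambda=1$. If $\lambda>1$, it is PSPACE-hard, and it is EXPTIME-complete for branching plants. The lower bounds hold for serial channels with any fixed rational gap law having $\Pr(O=0)>0$.

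Note that we do not claim a PSPACE upper bound for nonbranching plants here, because the channel is a further source of randomness.

## IV. Summary

We considered finite MDPs with delays in which one action has a nonsingular matrix. Among exact state aggregations that serve all cost functions, the nested prediction is the smallest, and asynchronous cost collection cannot improve on it. Its size grows polynomially or exponentially with the delay, and for rational plants the rate is computable. When all matrices are nonsingular, only symmetric plants avoid exponential growth.

For a fixed number, at least three, of copies of a rational plant under a supervisor, the same rate decides the complexity of exact planning. Polynomial growth gives a polynomial algorithm, and exponential growth gives PSPACE- or EXPTIME-completeness. Thus, unless P = PSPACE, a polynomial algorithm exists exactly for those plants whose smallest reduction already provides one. The same boundary holds for the random delays of Section III when the supervisor sees the channel.

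The lower bounds concern exact optimal costs, and they use costs whose bit lengths grow with the delay. They do not settle approximate planning. The classification also remains open for a single unit, and for plants in which every matrix is singular.
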